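\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Erw}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ANCCVC}{ANCCVC}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\title{Overload-Free Pricing Mechanism for Competitive\\ Online Learning Multi-Agent Systems}
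\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study competing agents who learn by noisy online mirror ascent and share resources, each of which sets a price from its own load. For this model, Tampubolon and Boche bounded the cumulative constraint violation over $T$ rounds by $\Oh(\sqrt T)$. We show that a memoryless tariff reduces this to $\Oh(1)$, with regret $\Oh(\sqrt T)$ and without monotonicity of the game. Our main result concerns single rounds. For bounded noise and a class of mirror maps containing the logit choice and all Euclidean projections onto polytopes, the tariff keeps every resource within capacity in every round, with bounded prices and the optimal regret $\Oh(\sqrt T)$. This holds from a strictly feasible start. From any other start, the overload summed over all time is $\Oh(1)$. For arbitrary mirror maps we obtain overload-free play with regret $\tilde\Oh(\sqrt T)$ for one resource and $\tilde\Oh(T^{2/3})$ for several. A lower bound with two resources shows that the exponent $2/3$ is optimal for deterministic resource-centric pricing if the guarantee has to be uniform in the load matrix.
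\end{abstract}

\section{Introduction}

\textbf{Online Learning - Agents with Memory:}
An agent who follows online mirror ascent, also called dual averaging, adds up her past utility gradients in a score and maps the score to an action. This is a standard model of selfish behaviour in a repeated non-cooperative game \cite{MZ}. Such an agent need not react to a price at once. If her score has long favoured one option, a charge on it may have no visible effect for many rounds, and then move her abruptly to another option.

\textbf{Resource Constraints:}
Tampubolon and Boche \cite{TB19} asked how resources of limited capacity can steer such agents when every resource observes only its own load. They proposed a pricing rule and proved, by an argument that uses monotonicity of the game, that the time average of the signed constraint violation is $\Oh(T^{-1/2})$. In this measure, an idle round cancels an overloaded one. A link or a power line, however, can be damaged by a single overload.

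\textbf{Problem Description:}
We keep the agents and the information structure of \cite{TB19} and ask whether prices can prevent overload in \emph{every} round. To exclude solutions which leave much of the capacity unused, we also require small regret with respect to all feasible population strategies.

\textbf{Our Contribution:}
The table lists our results. Those on single rounds assume bounded noise and a strictly feasible start; Theorems \ref{thm:main} and \ref{thm:general}(a) also cover any other start, after a transient.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Setting & Violation & Regret\\
\midrule
\cite{TB19} & any mirror map, monotone game & average $\Oh(T^{-1/2})$ & not stated\\
Theorem \ref{thm:avg} & any mirror map & average $\Oh(T^{-1})$ & $\Oh(\sqrt T)$\\
Theorem \ref{thm:main} & mirror maps of finite type & none in any round & $\Oh(\sqrt T)$\\
Theorem \ref{thm:general}(a) & any mirror map & none in any round & $\Oh(T^{2/3}\ln^{1/3}T)$\\
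Theorem \ref{thm:general}(b) & any mirror map, one resource & none in any round & $\Oh(\sqrt{T\ln T})$\\
Theorem \ref{thm:lower} & two resources, worst load matrix & none in late rounds & $\Omega(T^{2/3})$\\
\bottomrule
\end{tabular}
\end{center}
Theorem \ref{thm:avg} follows from known devices and serves for direct comparison with \cite{TB19}. The main contribution is Theorems \ref{thm:main}--\ref{thm:lower}. As far as feasibility is concerned, Remark \ref{rem:async} also addresses the questions on asynchrony and high probability raised in \cite{TB19}.

\textbf{Relation to prior works:}
The sequels \cite{TCB,TB20} of \cite{TB19} obtain the average rate $T^{-1/2}$, up to logarithms. Chandak, Bistritz and Bambos \cite{CBB} steer strongly monotone games to linear equality constraints, with mean square violation near $t^{-1/4}$. Feasibility in every round is known for a central coordinator facing best-responding users with fixed strongly concave utilities \cite{THA}, and for players who cooperate by announcing sets of intended actions \cite{SHES}.

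For a single learner, regret $\Oh(\sqrt T)$ is compatible with $\Oh(1)$ signed violation \cite{YN} and with $\Oh(1)$ total overload \cite{GLWY}. The result closest to Theorem \ref{thm:main} is due to Hutchinson and Alizadeh \cite{HA}, who obtain feasibility in every round with regret $\Oh(\sqrt T)$. These works design the learner. In \cite{HA} she takes Euclidean steps, followed by a correction which depends on her entire gradient step and on the largest of all constraint values. In our problem the learners are given, their scores can saturate, their gradients are private, and the resources do not communicate. We know of no earlier guarantee of feasibility in every round, and of no lower bound, for this setting.

Several ingredients are borrowed. Prices which are functions of the current load appear in \cite{KMT}. Our linear tariff is the multiplier of Yuan and Lamperski \cite{YL}, applied to constraints tightened as in \cite{MJY}. The energy function behind Theorem \ref{thm:main} is in the spirit of the invariant sets used for polyhedral Skorokhod problems \cite{DI,KV}, and of Meshulam's theorem that iterated projections onto finitely many affine subspaces stay bounded \cite{Mesh,BT}. We also use conformal decompositions \cite{Rock}, the suffix averaging argument of Shamir and Zhang \cite{SZ}, and the auxiliary noise sequence of \cite{NJLS}.

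\section{Model Description and Preliminaries}

\textbf{Basic notations:}
We write $[a]=\{1,\dots,a\}$, $\one$ for the all-ones vector and $e_r$ for the $r$-th unit vector. Inequalities between vectors and the positive part $[\cdot]_+$ are entrywise. The projection $\Pi_V$ and the distance $\dist(\cdot,V)$ are Euclidean. For a subspace $S$ of a normed space we put
\[
|q|_S:=\max\{\inn{q}{g}:g\in S,\ \norm g\le1\}\le\norm q_*.
\]

\subsection{Continuous Game with Coupled Resource Constraints}
Agent $i\in[N]$ acts in a non-empty compact convex set $\X_i\subset(\real^{D_i},\norm\cdot_i)$. On the space containing $\X=\prod_i\X_i$ we use the norm $\norm x^2=\sum_i\norm{x^{(i)}}_i^2$. The utility $u_i:\X\to\real$ is continuously differentiable, and concave in $x^{(i)}$. We set $v_i=\nabla_{x^{(i)}}u_i$ and $v=(v_i)_i$. We do not assume that $v$ is monotone.

The congestion states of the $R$ resources are the entries $\phi^r(x)$ of $\phi(x)=\A x-b$, where $\A=[\A_1,\dots,\A_N]$. The feasible set is $\Q=\{x\in\X:\phi(x)\le0\}$.

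\begin{assum}[Slater's condition]
There are $x_*\in\X$ and $\delta>0$ with $\phi(x_*)\le-\delta\one$.
\end{assum}

\subsection{Agents' Behaviour in the Repeated Game}
\textbf{Noisy Feedback:}
In round $t$ the agents observe their blocks of $\hat v_t=v(X_t)+\xi_{t+1}$, where $(\xi_t)_{t\ge1}$ is a martingale difference sequence. The noise is \emph{persistent} if $\Erw\norm{\xi_t}_*^2\le\sigma^2$ for all $t$, and \emph{bounded} if $\norm{\xi_t}_*\le\sigma$ for all $t$.

\textbf{Mirror Ascent with Prices:}
Agent $i$ has a continuous $K_i$-strongly convex regularizer $\psi_i$ on $\X_i$, with mirror map $\Phi_i(y)=\argmax_{x\in\X_i}\{\inn yx-\psi_i(x)\}$. Let $\psi=\sum_i\psi_i$, $\Phi=(\Phi_i)_i$, $K=\min_iK_i$ and $\Delta\psi=\max_\X\psi-\min_\X\psi$. Given learning rates $\gamma_t>0$ and prices $\Lambda_t\in\real^R_{\ge0}$, the population follows
\begin{equation}\label{eq:dyn}
X_t=\Phi(Y_t),\qquad Y_{t+1}=Y_t+\gamma_t(\hat v_t-\A^\T\Lambda_t),\qquad Y_0=0.
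\end{equation}
This is the dynamic analysed in \cite{TB19}, with the price sensitivity absorbed into $\Lambda_t$.

\subsection{Mirror Maps of Finite Type}
A logit agent changes her action by shifting mass between pairs of options, always towards the option whose score has grown more. The next definition generalizes this.

\begin{definition}[Finite type]\label{def:type}
$\Phi_i$ is of \emph{finite type} if there are a finite family $\mathcal S_i$ of subspaces of $\real^{D_i}$ and $\omega\in(0,1]$ such that, for all $y,q$, the difference $\Phi_i(y+q)-\Phi_i(y)$ is a finite sum of vectors aligned with $q$. Here $g$ is \emph{aligned with} $q$ if for some $S\in\mathcal S_i$
\begin{equation}\label{eq:aligned}
g\in S\quad\text{and}\quad\inn qg\ge\omega\,|q|_S\,\norm g_i.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:type}
Let $\X_i$ be a polytope. Then $\Phi_i$ is of finite type in each of the following cases:
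\begin{enumerate}
\item[(a)] $\psi_i(x)=\sum_kf_k(\inn{m_k}{x})$ for finitely many vectors $m_k$ and convex functions $f_k$ of one variable;
\item[(b)] $\psi_i$ is the restriction of a differentiable function whose gradient is Lipschitz on $\X_i$.
\end{enumerate}
\end{proposition}
Case (a) contains the Gibbs, Tsallis and Fermi--Dirac entropies and all quadratic regularizers. The proof is in Appendix \ref{app:proofs}.

\section{Price Mechanism}
Every resource posts a price which is a ramp function of its present load.

\begin{algorithm}[h]
\caption{Ramp tariff}\label{alg}
\begin{algorithmic}
\REQUIRE Learning rates $\gamma_t>0$, capacity price $\bar\lambda>0$, gain $\kappa>0$.
\FOR{$t=0,1,2,\dots$}
\STATE Every agent $i$ plays $X_t^{(i)}=\Phi_i(Y_t^{(i)})$.
\STATE \textbf{//Pricing:} every resource $r$ posts $\Lambda^r_t=[\bar\lambda+\kappa\,\phi^r(X_t)/\gamma_t]_+$.
\STATE \textbf{//Learning:} every agent $i$ sets $Y^{(i)}_{t+1}=Y^{(i)}_t+\gamma_t(\hat v^{(i)}_t-\A_i^\T\Lambda_t)$.
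\ENDFOR
\end{algorithmic}
\end{algorithm}

The parameter $\bar\lambda$ is the price at full capacity. Thus resource $r$ is overloaded exactly when $\Lambda^r_t>\bar\lambda$, and feasibility amounts to a bound on the prices. The price vanishes when the unused capacity is at least the \emph{margin}
\[
\epsilon_t:=\bar\lambda\gamma_t/\kappa .
\]
The gain $\kappa$ determines how far a change in the load moves the scores. It has to be small enough to prevent the agents from oscillating between resources. Note that the load enters the price with weight $\kappa/\gamma_t$, whereas in \cite{TB19} it is accumulated with weight of order $\gamma_t$.

\section{Non-asymptotic Guarantees of the Price Mechanism}
We use the average violation measure of \cite{TB19} and the regret of the population:
\[
\ANCCVC_t:=\frac1t\,\Erw\Big\|\Big[\sum_{\tau<t}\phi(X_\tau)\Big]_+\Big\|_2,\qquad
\Reg_T:=\max_{x\in\Q}\sum_{t<T}\inn{v(X_t)}{x-X_t}.
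\]
By concavity, $\Reg_T$ bounds $\sum_{t<T}\sum_i[u_i(x^{(i)},X_t^{(-i)})-u_i(X_t)]$ for every $x\in\Q$. In a monotone game, $\Reg_T/T$ also bounds the equilibrium gap $\max_{x\in\Q}\inn{v(x)}{x-\overline X_T}$ of the time average $\overline X_T$.

Fix positive constants $C_1,C_2,d$ with $\norm{\A^\T\lambda}_*\le C_1\norm\lambda_2$, $\norm{v(x)}_*\le C_2$ and $\norm{x-x'}\le d$ for all $\lambda\in\real^R$ and $x,x'\in\X$. By duality, $\norm{\A g}_2\le C_1\norm g$ for all $g$. Put
\[
G:=C_2+\sigma,\qquad\lambda_0:=4Gd/\delta,\qquad\Gamma_t:=\sum_{\tau<t}\gamma_\tau .
\]
Whenever we use Algorithm \ref{alg}, we assume
\begin{equation}\label{eq:AC}
\kappa\le K/C_1^2\quad\text{and}\quad\epsilon_t\le\delta/2\ \text{ for all }t\qquad\text{(Admissibility Condition)}.
\end{equation}

\begin{theorem}\label{thm:avg}
Let the mirror maps be arbitrary and the noise persistent. Then Algorithm \ref{alg} has the following properties.
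\begin{enumerate}
\item[(a)] If $\bar\lambda\ge\lambda_0$, then for all $t\ge1$
\[
t\cdot\ANCCVC_t\le\frac2{\kappa\delta}\Big(\Delta\psi+\frac{G^2}K\sum_{\tau<t}\gamma_\tau^2\Big)+\frac\delta{16}.
\]
\item[(b)] If $\gamma_t=\gamma$ is constant, so that $\epsilon_t=\epsilon$ is constant, then
\begin{equation}\label{eq:reg}
\Erw[\Reg_T]\le\frac{2\Delta\psi}\gamma+\frac{3G^2}K\gamma T+\frac{C_2d}\delta\,\epsilon T.
\end{equation}
\end{enumerate}
\end{theorem}

The main theorem involves one further constant. Let all $\Phi_i$ be of finite type, with a common $\omega$. Let $\mathcal S$ be the union of the families $\mathcal S_i$, embedded in the joint action space. Let $\mathcal L$ be the set of all intersections of subspaces of the form $(\A S)^\perp$, $S\in\mathcal S$, or $e_r^\perp$, $r\in[R]$, including $\real^R$ itself. Choose $\nu\in(0,1]$ such that
\begin{equation}\label{eq:nu}
|\A^\T p|_S\ge\nu C_1\dist\big(p,V\cap(\A S)^\perp\big),\qquad|p_r|\ge\nu\dist\big(p,V\cap e_r^\perp\big)
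\end{equation}
for all $V\in\mathcal L$, $p\in V$, $S\in\mathcal S$ and $r\in[R]$. This is possible because each of these finitely many inequalities compares two seminorms on $V$ with the same kernel. The constant
\[
\chi:=\big(7/(\omega\nu)\big)^R
\]
does not depend on the utilities, the noise, the learning rates or the horizon.

\begin{theorem}[Main result]\label{thm:main}
Let the mirror maps be of finite type, the noise bounded, and $(\gamma_t)$ non-increasing. Run Algorithm \ref{alg} with
\begin{equation}\label{eq:par}
\bar\lambda\ge\lambda_0+\frac{\chi G}{C_1},\qquad\kappa\le\frac{KG}{2C_1^3\bar\lambda}.
\end{equation}
Then the following holds for every realization of the noise.
\begin{enumerate}
\item[(a)] If $\phi(X_0)\le-\epsilon_0\one$, then $X_t\in\Q$ and $\norm{\Lambda_t}_2\le\bar\lambda$ for all $t\ge0$.
\item[(b)] Without any condition on $X_0$, the same holds for all $t$ with $\Gamma_t\ge\Delta\psi/(Gd)$, and
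\[
\sum_{t=0}^\infty\norm{[\phi(X_t)]_+}_1\le\frac{4\Delta\psi}{\kappa\delta}.
\]
\end{enumerate}
\end{theorem}

All proofs are deferred to the appendix. The usual energy function, the Fenchel coupling, can grow with time when scores saturate. For Theorem \ref{thm:main} we use it only to bound the transient. Afterwards we use an energy function of the prices alone. It is built so that its gradient ignores the moves to which the agents are nearly indifferent. Along every other move the prices outweigh the utilities, so the move cannot increase the energy.

\textbf{Constant Learning Rate:}
Fix $\bar\lambda$ and $\kappa$, and let $\gamma=\Theta(T^{-1/2})$. Then $\epsilon=\Theta(T^{-1/2})$, so the second condition in \eqref{eq:AC} holds for large $T$. Theorem \ref{thm:avg} gives $\ANCCVC_T=\Oh(T^{-1})$ and $\Erw[\Reg_T]=\Oh(\sqrt T)$. In the setting of Theorem \ref{thm:main}, if $\phi(X_0)<0$ and $T$ is large, no resource is ever overloaded. The order $\sqrt T$ is optimal already for one learner facing arbitrary bounded gradients \cite{CBL}, and such gradients occur in our model (Appendix \ref{app:lower}, Step 1).

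\textbf{Variable Parameters:}
Let $\gamma_t=c/\sqrt{t+1}$ with $c$ small enough for \eqref{eq:AC}. Theorem \ref{thm:avg} gives $\ANCCVC_t=\Oh(\ln t/t)$. Summation by parts then gives $\Erw\norm{[\sum_{\tau<t}\gamma_\tau\phi(X_\tau)]_+}_2=\Oh(1)$. Hence the $\gamma$-weighted ergodic average has expected violation $\Oh(t^{-1/2})$, compared with $\Oh(t^{-1/2}\ln^{3/2}t)$ in \cite{TB19,TB20}. In the setting of Theorem \ref{thm:main}, the actions themselves are feasible after a constant number of rounds.

\begin{remark}[Asynchrony and high probability]\label{rem:async}
Theorem \ref{thm:main}(a) remains true if in round $t$ every agent uses her own rate $\gamma_t^{(i)}\in[0,\gamma_t]$, unknown to the resources. The rate $0$ means that she skips the update. This is checked at the end of the proof. Moreover, the proof of Theorem \ref{thm:main} uses the feedback only through $\norm{\hat v_t}_*\le G$. So if $\mathbb P(\norm{\xi_t}_*>s)\le2e^{-s^2/\varsigma^2}$ for all $s>0$ and all $t$, we may take $\sigma=\varsigma\sqrt{\ln(2T/\alpha)}$, and the conclusions hold up to round $T$ with probability at least $1-\alpha$.
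\end{remark}

\textbf{Arbitrary Mirror Maps:}
With a wider margin, neither finite type nor the constant $\chi$ is needed.

\begin{theorem}\label{thm:general}
Let the mirror maps be arbitrary, the noise bounded, $\gamma_t=\gamma$ constant, and $T\ge2$.
\begin{enumerate}
\item[(a)] Run Algorithm \ref{alg} with $\epsilon^2\ge2\gamma Gd(2+\ln T)/\kappa$. Then $X_t\in\Q$ for all $t\in[T]$ with $t\ge\Delta\psi/(\gamma Gd)$. If $\phi(X_0)\le-\epsilon\one$, then $X_t\in\Q$ for all $t\le T$.
\item[(b)] Let $R=1$, $w:=\gamma C_1G/K$ and $\epsilon:=w(3+\ln T)$. Suppose that $\epsilon\le\delta$ and $\phi(X_0)\le-w\ln T$. Under the exponential tariff
\[
\Lambda_t=\frac{GT}{C_1}\exp\big(\phi(X_t)/w\big),
\]
we have $X_t\in\Q$ for all $t\le T$, and \eqref{eq:reg} holds.
\end{enumerate}
\end{theorem}

In (a), take $\kappa=K/C_1^2$ and the smallest allowed margin. Then \eqref{eq:reg} is $\Oh(\gamma^{-1}+T\sqrt{\gamma\ln T})$, which is $\Oh(T^{2/3}\ln^{1/3}T)$ for $\gamma=T^{-2/3}\ln^{-1/3}T$. In (b), the choice $\gamma=(T\ln T)^{-1/2}$ gives $\Oh(\sqrt{T\ln T})$.

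\section{Limits of Resource-Centric Pricing}
Call a mechanism \emph{local} if $\Lambda_t^r\ge0$ is a deterministic function of $\phi^r(X_0),\dots,\phi^r(X_t)$. This function may depend on $r$, $t$, $T$, $\gamma$ and all data of the problem except the utilities. Both of our tariffs and the mechanism of \cite{TB19} are local.

\textbf{Game Parameters:}
Let $\gamma\in(0,1]$ be the constant learning rate and $\theta=\sqrt\gamma/4$. Take four agents with $\X_i=[0,1]$, $\psi_i(x)=x^2/2$ and noiseless feedback, and two resources with
\begin{equation}\label{eq:inst}
\phi^1(x)=-x^{(1)}+\theta\big(x^{(2)}-\tfrac12\big),\qquad\phi^2(x)=x^{(1)}+x^{(3)}-\tfrac12 .
\end{equation}
Agent 1 can shift a task from resource 1 to resource 2, and agent 2 is a small user of resource 1. Let $\mathcal G$ be the class of games on this system with $|v_i|\le1$ for all $i$. For every $\gamma$ we may take $K=1$, $\delta=1/4$ and $C_1=C_2=d=\Delta\psi=2$.

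\begin{theorem}\label{thm:lower}
Let $T$ be a positive multiple of $3$. Suppose that a local mechanism ensures $X_t\in\Q$ for $2T/3\le t<T$ in every game of $\mathcal G$. Then in some game of $\mathcal G$
\[
\Reg_T\ge T^{2/3}/212,\qquad\text{and moreover}\quad\Reg_T\ge\sqrt\gamma\,T/48\ \text{ if }\gamma\ge(48/T)^{2/3}.
\]
\end{theorem}

\textbf{Evaluation:}
Resource 1 needs a high price to restrain its small user. That price may at any moment push agent 1 onto resource 2, which has no warning and must therefore keep capacity idle. Theorem \ref{thm:lower} shows that the ramp tariff of Theorem \ref{thm:general}(a) is optimal up to logarithms, even among local mechanisms with memory. Since the mirror maps above are of finite type, it also shows that a condition number such as $\chi$ cannot be avoided in Theorem \ref{thm:main}. Finally, the rate in Theorem \ref{thm:general}(b) does not extend uniformly to two resources.

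\section{Concluding Remarks}
Resources which see only their own load can keep selfish learners feasible in every round, and for the usual mirror maps this does not change the order of the regret. Our guarantees are for different tariffs than that of \cite{TB19}, and tuning them requires bounds on $G$, $d$ and $\delta$, and on $\chi$ for Theorem \ref{thm:main}. Our $\chi$ is exponential in $R$, and we do not know the best dependence. The lower bound uses deterministic prices and games which need not be monotone. Whether randomization or monotonicity lowers the exponent $2/3$ remains open, as does the need for the logarithms in Theorem \ref{thm:general}.

\appendix

\section{Proofs of the Theorems}
The two lemmas of this section are proved in Appendix \ref{app:proofs}, and the Fenchel coupling $F$ is recalled in Appendix \ref{app:fenchel}. We abbreviate
\[
\phi_t:=\phi(X_t),\qquad\Delta_t:=X_{t+1}-X_t,\qquad\mathcal V_t(x):=F(x,Y_{t+1})-F(x,Y_t).
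\]
Since $F\ge0$ and $F(x,0)\le\Delta\psi$, we have $\sum_{\tau<t}\mathcal V_\tau(x)\ge-\Delta\psi$ for all $x\in\X$.

\begin{lemma}\label{lem:energy}
For arbitrary prices and all $x\in\X$,
\begin{equation}\label{eq:E0}
\mathcal V_t(x)\le\gamma_t\inn{\hat v_t}{X_{t+1}-x}-\gamma_t\inn{\Lambda_t}{\phi_{t+1}-\phi(x)}-\tfrac K2\norm{\Delta_t}^2 .
\end{equation}
For the prices of Algorithm \ref{alg},
\begin{align}
\mathcal V_t(x)-\gamma_t\inn{\Lambda_t}{\phi(x)+\epsilon_t\one}
&\le\gamma_t\inn{\hat v_t}{X_{t+1}-x}-\tfrac K4\norm{\Delta_t}^2\label{eq:E1}\\
&\le\gamma_t\inn{\hat v_t}{X_t-x}+\gamma_t^2\norm{\hat v_t}_*^2/K.\label{eq:E2}
\end{align}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:avg}}
(a) By \eqref{eq:AC}, $\phi(x_*)+\epsilon_\tau\one\le-\frac\delta2\one$. Summing \eqref{eq:E2} at $x_*$ therefore gives
\[
\frac\delta2\sum_{\tau<t}\gamma_\tau\norm{\Lambda_\tau}_1\le\Delta\psi+Gd\,\Gamma_t+U_t+\frac1K\sum_{\tau<t}\gamma_\tau^2\norm{\hat v_\tau}_*^2,\qquad U_t:=\sum_{\tau<t}\gamma_\tau\inn{\xi_{\tau+1}}{X_\tau-x_*}.
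\]
The tariff satisfies $\kappa\phi_\tau\le\gamma_\tau(\Lambda_\tau-\bar\lambda\one)$. For a vector $a\ge0$ and a number $c\ge0$ we have $\norm{[a-c\one]_+}_2\le[\norm a_1-c]_+$. As $\bar\lambda\delta/2\ge2Gd$, it follows that
\[
\frac{\kappa\delta}2\Big\|\Big[\sum_{\tau<t}\phi_\tau\Big]_+\Big\|_2\le\Delta\psi+\frac1K\sum_{\tau<t}\gamma_\tau^2\norm{\hat v_\tau}_*^2+[U_t-Gd\,\Gamma_t]_+ .
\]
Here $\Erw\norm{\hat v_\tau}_*^2\le G^2$, and the martingale $U_t$ has $\Erw U_t^2\le G^2d^2\sum_{\tau<t}\gamma_\tau^2$. Since $[u-c]_+\le u^2/(4c)$ for $c>0$, the last term has expectation at most $Gd\max_{\tau<t}\gamma_\tau/4$. By \eqref{eq:AC} and $\bar\lambda\ge\lambda_0$, this is at most $\kappa\delta^2/32$. Dividing by $\kappa\delta/2$ proves (a).

(b) For $x\in\Q$ let $x_\epsilon=(1-\epsilon/\delta)x+(\epsilon/\delta)x_*$. Then $\phi(x_\epsilon)\le-\epsilon\one$ and $\norm{x-x_\epsilon}\le\epsilon d/\delta$. Summing \eqref{eq:E2} at $x_\epsilon$ gives
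\begin{equation}\label{eq:hatreg}
\sum_{t<T}\inn{\hat v_t}{x_\epsilon-X_t}\le\frac{\Delta\psi}\gamma+\frac\gamma K\sum_{t<T}\norm{\hat v_t}_*^2 .
\end{equation}
With $W_t:=-\gamma\sum_{\tau=1}^t\xi_\tau$ we have
\[
\sum_{t<T}\inn{v(X_t)}{x-X_t}\le\frac{C_2d}\delta\epsilon T+\sum_{t<T}\inn{\hat v_t}{x_\epsilon-X_t}+\frac{\inn{W_T}{x_\epsilon}}\gamma+\sum_{t<T}\inn{\xi_{t+1}}{X_t}.
\]
The last sum does not depend on $x$ and has mean zero. Furthermore $\inn{W_T}{x_\epsilon}\le\psi^*(W_T)+\max_\X\psi$. Applying \eqref{eq:smooth} along the martingale $(W_t)$ gives $\Erw\psi^*(W_T)\le-\min_\X\psi+\gamma^2\sigma^2T/(2K)$. Hence, for any adapted prices and any $\epsilon\in[0,\delta]$,
\begin{equation}\label{eq:transfer}
\Erw[\Reg_T]\le\Erw\max_{x\in\Q}\sum_{t<T}\inn{\hat v_t}{x_\epsilon-X_t}+\frac{\Delta\psi}\gamma+\frac{G^2}{2K}\gamma T+\frac{C_2d}\delta\epsilon T.
\end{equation}
Inserting \eqref{eq:hatreg} proves \eqref{eq:reg}.\qed

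\subsection{Proof of Theorem \ref{thm:main}}
Put $\beta=7/(\omega\nu)$ and $\rho_k=\beta^kG/C_1$, so that $\rho_R=\chi G/C_1$. The energy of a price vector is
\[
\mathcal E(\lambda):=\max_{V\in\mathcal L}\big\{\norm{\Pi_V\lambda}_2^2+\rho_{\codim V}^2\big\}.
\]
Since $\real^R\in\mathcal L$, we have $\norm\lambda_2^2\le\mathcal E(\lambda)\le\norm\lambda_2^2+\rho_R^2$. In the joint action space, alignment means \eqref{eq:aligned} for some $S\in\mathcal S$.

\begin{lemma}\label{lem:key}
For every $\lambda\in\real^R_{\ge0}$ there is $p\in\real^R_{\ge0}$ such that:
\begin{enumerate}
\item[(i)] $p_r=0$ whenever $\lambda_r=0$;
\item[(ii)] if $\mu\in\real^R$ and $\inn p\lambda\le\inn p\mu$, then $\mathcal E(\lambda)\le\mathcal E(\mu)$;
\item[(iii)] if $\norm{q+\A^\T\lambda}_*\le2G$ and $g$ is aligned with $q$, then $\inn p{\A g}\le0$.
\end{enumerate}
\end{lemma}
By (ii) and $p\ge0$, the function $\mathcal E$ is entrywise non-decreasing on $\real^R_{\ge0}$.

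\emph{Step 1: if $\mathcal E(\Lambda_t)\le\bar\lambda^2$, then $\mathcal E(\Lambda_{t+1})\le\bar\lambda^2$.}
Let $q=\hat v_t-\A^\T\Lambda_t$ and $\lambda=[\bar\lambda\one+\kappa\phi_{t+1}/\gamma_t]_+$. As $\norm{\Lambda_t}_2\le\bar\lambda$ and $G\le C_1\bar\lambda$, we have $\norm q_*\le2C_1\bar\lambda$. The map $\Phi$ is $1/K$-Lipschitz, so \eqref{eq:par} gives
\begin{equation}\label{eq:speed}
\norm{\lambda-\Lambda_t}_2\le\frac{\kappa C_1}{\gamma_t}\norm{\Delta_t}\le\frac{\kappa C_1}K\norm q_*\le\frac G{C_1}.
\end{equation}
Thus $\norm{q+\A^\T\lambda}_*\le2G$. Let $p$ be the vector which Lemma \ref{lem:key} assigns to $\lambda$. By Definition \ref{def:type}, $\Delta_t$ is a sum of vectors aligned with $\gamma_tq$, and hence with $q$. So (iii) gives $\inn p{\phi_{t+1}}\le\inn p{\phi_t}$. Using (i) first and $p\ge0$ last,
\[
\inn p\lambda=\inn p{\bar\lambda\one+\kappa\phi_{t+1}/\gamma_t}\le\inn p{\bar\lambda\one+\kappa\phi_t/\gamma_t}\le\inn p{\Lambda_t}.
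\]
By (ii), $\mathcal E(\lambda)\le\bar\lambda^2$. In particular $\lambda\le\bar\lambda\one$, which means $\phi_{t+1}\le0$. Since $\gamma_{t+1}\le\gamma_t$, this implies $\Lambda_{t+1}\le\lambda$. Therefore $\mathcal E(\Lambda_{t+1})\le\mathcal E(\lambda)\le\bar\lambda^2$.

\emph{Step 2: the transient.}
Let $t_0\le\infty$ be the first round with $\norm{\Lambda_{t_0}}_1\le\lambda_0$. If it is finite, then $\mathcal E(\Lambda_{t_0})\le\lambda_0^2+\rho_R^2\le\bar\lambda^2$. By Step 1, for all $t\ge t_0$ we have $\norm{\Lambda_t}_2\le\bar\lambda$ and hence $X_t\in\Q$. In case (a), $\Lambda_0=0$ and $t_0=0$, so (a) is proved.

For (b), summing \eqref{eq:E1} at $x_*$ gives $\frac\delta2\sum_{\tau<t}\gamma_\tau\norm{\Lambda_\tau}_1\le\Delta\psi+Gd\,\Gamma_t$. For $\tau<t_0$ we have $Gd\le\frac\delta4\norm{\Lambda_\tau}_1$. So for every finite $t\le t_0$,
\[
Gd\,\Gamma_t\le\frac\delta4\sum_{\tau<t}\gamma_\tau\norm{\Lambda_\tau}_1\le\Delta\psi .
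\]
If $\Gamma_t\ge\Delta\psi/(Gd)$, this fails at $t+1$, and so $t\ge t_0$. The bound on the total overload follows because $[\phi_\tau]_+\le\gamma_\tau\Lambda_\tau/\kappa$ for $\tau<t_0$ and $[\phi_\tau]_+=0$ afterwards.

Finally, suppose that agent $i$ uses a rate $\gamma_t^{(i)}\in[0,\gamma_t]$. Her move still has norm at most $\gamma_t\norm{q^{(i)}}_{i,*}/K$, so \eqref{eq:speed} holds. Her move is also zero or a sum of vectors aligned with $q$. Thus Step 1, and with it (a), is unchanged.\qed

\subsection{Proof of Theorem \ref{thm:general}}
(a) The function $H(z)=\frac12\norm{[z+\epsilon\one]_+}_2^2$ is convex with $1$-Lipschitz gradient, and $\gamma\Lambda_\tau=\kappa\nabla H(\phi_\tau)$. Writing $H_\tau=H(\phi_\tau)$, we get
\[
\inn{\nabla H(\phi_\tau)}{\phi_{\tau+1}-\phi(x)}\ge H_{\tau+1}-H(\phi(x))-\tfrac12\norm{\A\Delta_\tau}_2^2 .
\]
Let $c=\gamma Gd/\kappa$. Since $\kappa C_1^2\le K$, \eqref{eq:E0} yields
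\begin{equation}\label{eq:E3}
\mathcal V_\tau(x)/\kappa\le c-H_{\tau+1}+H(\phi(x)).
\end{equation}
Fix $t\in[T]$ and put $\mu_k=\frac1k\sum_{\tau=t-k+1}^tH_\tau$ for $k\in[t]$. Sum \eqref{eq:E3} over $t-k\le\tau<t$ with $x=X_{t-k}$. As $F(X_{t-k},Y_{t-k})=0$, this gives $\mu_k\le H_{t-k}+c$. For $k<t$ it follows that
\[
(k+1)\mu_{k+1}=k\mu_k+H_{t-k}\ge(k+1)\mu_k-c .
\]
Hence $H_t=\mu_1\le\mu_t+c\sum_{k=2}^t1/k\le\mu_t+c\ln t$.

The case $k=t$ above gives $\mu_t\le c+H_0$. Summing \eqref{eq:E3} over $\tau<t$ at $x_*$ gives $\mu_t\le c+\Delta\psi/(\kappa t)$. So $\mu_t\le2c$ if $\phi_0\le-\epsilon\one$ or $t\ge\Delta\psi/(\gamma Gd)$. Then $H_t\le c(2+\ln T)\le\epsilon^2/2$, which forces $\phi_t\le0$.

(b) Put $\ell_t=C_1\Lambda_t/G=Te^{\phi_t/w}$ and $z_t=\ln(\ell_{t+1}/\ell_t)=(\phi_{t+1}-\phi_t)/w$. By \eqref{eq:coco},
\[
\frac{\gamma^2G^2}K\,\ell_tz_t=\gamma\Lambda_t(\phi_{t+1}-\phi_t)\le\gamma G\norm{\Delta_t}-K\norm{\Delta_t}^2\le\frac{\gamma^2G^2}{4K}.
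\]
So $\ell_tz_t\le1/4$. If $z_t\ge0$, the same display gives $\norm{\Delta_t}\le\gamma G/K$, hence $z_t\le1$ and $e^{z_t}-1\le2z_t$. In all cases, therefore,
\begin{equation}\label{eq:ell}
\ell_{t+1}\le\ell_t+\tfrac12 .
\end{equation}
As $\ell_0\le1$, we obtain $\ell_t\le1+T/2\le T$, that is $\phi_t\le0$, for all $t\le T$.

For the regret, note that the Lipschitz continuity of $\Phi$ gives $z_t\ge-1-\ell_t$. We claim that
\begin{equation}\label{eq:wealth}
\ell_t(3+\ln\ell_{t+1})\ge2(\ell_{t+1}^2-\ell_t^2)-1 .
\end{equation}
Recall that $\ell\ln\ell\ge-1/2$. If $\ell_{t+1}\ge\ell_t/2$, the left side is at least $2\ell_t-\frac12$, and by \eqref{eq:ell} the right side is at most $2\ell_t-\frac12$. Otherwise the left side is at least $\ell_t(2+\ln\ell_t-\ell_t)\ge-\ell_t^2-\frac12$, and the right side is at most $-\frac32\ell_t^2-1$. This proves \eqref{eq:wealth}.

Since $\phi_{t+1}+\epsilon=w(3+\ln\ell_{t+1})$, summing \eqref{eq:wealth} gives
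\[
\sum_{t<T}\Lambda_t(\phi_{t+1}+\epsilon)\ge-(T+2)\gamma G^2/K\ge-2\gamma TG^2/K.
\]
Now sum \eqref{eq:E0} at $x_\epsilon$, using $\gamma\inn{\hat v_t}{\Delta_t}-\frac K2\norm{\Delta_t}^2\le\gamma^2G^2/(2K)$. The result is
\[
\sum_{t<T}\inn{\hat v_t}{x_\epsilon-X_t}\le\frac{\Delta\psi}\gamma+\frac{5G^2}{2K}\gamma T,
\]
and \eqref{eq:transfer} gives \eqref{eq:reg}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Write $T=3n$. Each mirror map clips the score to $[0,1]$.

\emph{Step 1: every gradient sequence comes from a game.}
Let numbers $v_t^{(i)}\in[-1,1]$ be given for $i\le3$ and $t<T$. Put $u_4(x)=x^{(4)}/T$. Agent 4 pays no price, so $X_t^{(4)}=\gamma t/T$. For $i\le3$ put $u_i(x)=f_i(x^{(4)})x^{(i)}$, where $f_i:[0,1]\to[-1,1]$ is smooth and $f_i(\gamma t/T)=v_t^{(i)}$. This game lies in $\mathcal G$ and produces the given gradients. With $P_t^r=\gamma\sum_{\tau<t}\Lambda_\tau^r$, which is non-decreasing in $t$, the scores are
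\[
Y_t^{(1)}=\gamma\sum_{\tau<t}v_\tau^{(1)}+P_t^1-P_t^2,\qquad
Y_t^{(2)}=\gamma\sum_{\tau<t}v_\tau^{(2)}-\theta P_t^1,\qquad
Y_t^{(3)}=\gamma\sum_{\tau<t}v_\tau^{(3)}-P_t^2 .
\]
In all runs below, $v_t^{(1)}=-1$ for $t<n$, and $v_t^{(3)}$ is $0$ for $t<2n$ and $1$ for $t\ge2n$.

\emph{Step 2: the base run.}
Take $v_t^{(1)}=0$ for $t\ge n$, and $v_t^{(2)}=\min\{1,\theta\Lambda_t^1-Y_t^{(2)}/\gamma\}$ for all $t$. The mechanism is deterministic, so this recursion defines a fixed sequence. By induction, $Y_t^{(2)}\le0$ and $v_t^{(2)}\in[0,1]$, and $Y_{t+1}^{(2)}<0$ only if $v_t^{(2)}=1$.

For $2n\le t<T$ let $s_t=\frac12-X_t^{(3)}$. By feasibility, $s_t\in[0,\frac12]$. Comparison with $(0,\frac12,\frac12,1)\in\Q$ shows that the regret $B$ of this run satisfies
\begin{equation}\label{eq:B}
B\ge\frac12\sum_{t<T}v_t^{(2)}+\sum_{t=2n}^{T-1}s_t,
\end{equation}
because agents 1 and 4 contribute non-negative terms. Since $s_{2n+k}\ge\frac12-\gamma k$, we have $B\ge\frac14\min\{n,1/(4\gamma)\}$. If $\gamma<(16/n)^{2/3}$, this is at least $\frac1{16}(n/16)^{2/3}\ge T^{2/3}/212$, and we are done.

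Now let $\gamma^{3/2}n\ge16$. It suffices to prove $B>\theta n/4$, because $\theta n/4=\sqrt\gamma\,T/48\ge(T/48)^{2/3}$. Suppose for contradiction that $B\le\theta n/4$.

\emph{Step 3: a window with little idle capacity.}
Let $m=\lceil1/\gamma\rceil$, so that $m\le2/\gamma\le n/8$. By \eqref{eq:B}, at most $2B\le n/8$ rounds have $Y_t^{(2)}<0$. Hence at least $n/2$ integers $a$ with $2n\le a<T-2m$ satisfy $Y_a^{(2)}=Y_{a+2m}^{(2)}=0$. Each round lies in at most $2m$ of the windows $(a,a+2m]$. So we can fix such an $a$ with
\begin{equation}\label{eq:window}
\sum_{t=a+1}^{a+2m}s_t\le\frac{4mB}n\le m\theta .
\end{equation}
From $Y^{(2)}_{a+2m}=0$ and \eqref{eq:B} we get $P^1_{a+2m}\le2\gamma B/\theta\le\gamma n/2$. Consequently $X_t^{(1)}=0$ for $n\le t\le a+2m$ in the base run.

\emph{Step 4: the reference run and the test runs.}
Define a fictitious \emph{reference run} up to round $a+2m$. Its actions agree with the base run up to round $a$. From then on $v_t^{(2)}=1$, for $t\ge a$, and the action of agent 1 is held at $0$ regardless of her score. The mechanism is local and $\phi^2$ does not involve agent 2. By induction on $t$, the quantities $\Lambda_t^2$, $Y_t^{(3)}$ and $s_t$ are therefore the same as in the base run. From now on $P_t^1$ refers to the reference run, and we put
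\[
Z_t:=P_t^1+Y_t^{(3)},\qquad M_t:=\max_{0\le\tau\le t}Z_\tau\ge0 .
\]
For $h\in[0,\gamma n]$, the \emph{test run of depth $h$} is the actual run in which agents 2 and 3 have the gradients of the reference run (equal to $1$ until the end), and
\[
v_t^{(1)}=1-\frac h{\gamma n}\ \text{ for }n\le t<2n,\qquad v_t^{(1)}=1\ \text{ for }t\ge2n.
\]
It agrees with the reference run up to round $n$. If its prices before a round $t\ge n$ are those of the reference run, then
\begin{equation}\label{eq:depth}
Y_t^{(1)}\le Z_t-h,\quad\text{with equality for }t\ge2n .
\end{equation}
By induction, whenever $h\ge M_t$, the test run has the same actions and prices as the reference run up to and including round $t$.

\emph{Step 5: resource 1 cannot charge much.}
We claim that
\begin{equation}\label{eq:M}
M_t\le P_a^1+\frac12+\sum_{\tau=a+1}^ts_\tau\qquad\text{for }a\le t\le a+2m .
\end{equation}
The right side is at most $\gamma n$, by \eqref{eq:window}, $P_a^1\le\gamma n/2$ and $\frac12+m\theta\le\gamma^{-1/2}\le\gamma n/16$. For $t=a$ the claim holds because $Y_\tau^{(3)}\le\frac12$ for all $\tau\le a$.

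Assume it for some $t<a+2m$ and consider the test run of depth $M_t\in[0,\gamma n]$. By \eqref{eq:depth}, it has $Y_{t+1}^{(1)}=Z_{t+1}-M_t$. Feasibility of resource 2 in this run means $X_{t+1}^{(1)}\le s_{t+1}$. As $s_{t+1}<1$, this forces $Z_{t+1}-M_t\le s_{t+1}$. Thus $M_{t+1}\le M_t+s_{t+1}$, and \eqref{eq:M} follows.

\emph{Step 6: resource 1 is overloaded.}
By \eqref{eq:window}, some $t\in(a+m,a+2m]$ has $s_t\le\theta<\frac12$, and hence $Y_t^{(3)}>0$. So $P_t^1\le M_t\le P_a^1+\frac12+m\theta$. In the reference run,
\[
Y_t^{(2)}=\gamma(t-a)-\theta(P_t^1-P_a^1)\ge1-\frac\theta2-m\theta^2\ge\frac34 .
\]
The test run of depth $\gamma n\ge M_t$ has the same actions in round $t$. In this run $\phi^1(X_t)\ge\theta/4>0$, which contradicts the assumed feasibility.\qed

\section{Proofs of the Auxiliary Statements}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
From $\psi^*(Y_{t+1})=\inn{Y_{t+1}}{X_{t+1}}-\psi(X_{t+1})$ we get the identity
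\[
\mathcal V_t(x)=\inn{Y_{t+1}-Y_t}{X_{t+1}-x}-F(X_{t+1},Y_t).
\]
Together with \eqref{eq:dyn} and \eqref{eq:lowerF}, it gives \eqref{eq:E0}. In Algorithm \ref{alg} we have $\gamma_t\Lambda_t=\kappa z$ with $z=[\phi_t+\epsilon_t\one]_+$. Therefore
\[
\gamma_t\inn{\Lambda_t}{\phi_{t+1}+\epsilon_t\one}=\kappa\big(\norm z_2^2+\inn z{\A\Delta_t}\big)\ge-\tfrac\kappa4\norm{\A\Delta_t}_2^2\ge-\tfrac K4\norm{\Delta_t}^2 .
\]
Inserting this into \eqref{eq:E0} gives \eqref{eq:E1}. Finally, \eqref{eq:E2} follows from $\gamma_t\inn{\hat v_t}{\Delta_t}-\frac K4\norm{\Delta_t}^2\le\gamma_t^2\norm{\hat v_t}_*^2/K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $V$ attain the maximum in $\mathcal E(\lambda)$, and put $k=\codim V$ and $p=\Pi_V\lambda$. Comparing $V$ with $\real^R$ gives
\begin{equation}\label{eq:near}
\norm{\lambda-p}_2^2=\norm\lambda_2^2-\norm p_2^2\le\rho_k^2 .
\end{equation}
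Let $V'\in\mathcal L$ be a proper subspace of $V$. Comparing $V$ with $V'$ gives
\[
\dist(p,V')^2=\norm p_2^2-\norm{\Pi_{V'}\lambda}_2^2\ge\rho_{k+1}^2-\rho_k^2\ge(\beta-1)^2\rho_k^2.
\]
As $\omega\nu(\beta-1)\ge6$, we conclude that
\begin{equation}\label{eq:far}
\omega\nu\dist(p,V')\ge6\rho_k .
\end{equation}

(i) If $V\subseteq e_r^\perp$, then $p_r=0$. Otherwise \eqref{eq:nu} and \eqref{eq:far}, with $V'=V\cap e_r^\perp$, give $|p_r|\ge6\rho_k$. By \eqref{eq:near}, $\lambda_r$ is then non-zero with the sign of $p_r$. As $\lambda\ge0$, both are positive. This proves (i) and $p\ge0$.

(ii) We have $\norm p_2^2=\inn p\lambda\le\inn p\mu=\inn p{\Pi_V\mu}$, so $\norm p_2\le\norm{\Pi_V\mu}_2$. Hence $\mathcal E(\lambda)\le\norm{\Pi_V\mu}_2^2+\rho_k^2\le\mathcal E(\mu)$.

(iii) Let $g$ satisfy \eqref{eq:aligned} with $S\in\mathcal S$. If $V\subseteq(\A S)^\perp$, then $\inn p{\A g}=0$. Otherwise \eqref{eq:nu} and \eqref{eq:far}, with $V'=V\cap(\A S)^\perp$, give $\omega|\A^\T p|_S\ge6C_1\rho_k$. Put $\eta=q+\A^\T p$. By \eqref{eq:near}, $\norm\eta_*\le2G+C_1\rho_k\le3C_1\rho_k$. Also $|q|_S\ge|\A^\T p|_S-\norm\eta_*$. Thus
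\[
\inn p{\A g}=\inn\eta g-\inn qg\le\big(\norm\eta_*-\omega|q|_S\big)\norm g\le\big(2\norm\eta_*-\omega|\A^\T p|_S\big)\norm g\le0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:type}]
We drop the index $i$. Let $x=\Phi(y)$ and $x'=\Phi(y+q)$.

(a) Let $\mathcal M$ consist of the $m_k$ and of the normals of a finite system of inequalities defining $\X$. Since $\X$ is bounded, $\mathcal M$ spans the space. For a vector $z$, let $\mathcal C(z)$ be the set of all $g$ such that, for each $m\in\mathcal M$, the number $\inn mg$ is zero or has the sign of $\inn mz$. These sets are pointed polyhedral cones, and there are finitely many of them. Let $\mathcal S$ be the family of lines spanned by their extreme rays.

Write $x'-x$ as a sum of vectors on extreme rays of $\mathcal C(x'-x)$, and let $g$ be one of the summands. For each $m\in\mathcal M$, the number $\inn mg$ lies between $0$ and $\inn m{x'-x}$. So $\inn m{x+g}$ and $\inn m{x'-g}$ lie between $\inn mx$ and $\inn m{x'}$, and both pairs have the same sum. It follows that $x+g$ and $x'-g$ belong to $\X$ and, by convexity of the $f_k$, that $\psi(x+g)+\psi(x'-g)\le\psi(x)+\psi(x')$. The optimality of $x$ and $x'$ now gives
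\[
\inn yg\le\psi(x+g)-\psi(x)\le\psi(x')-\psi(x'-g)\le\inn{y+q}g .
\]
Hence $\inn qg\ge0$. On a line, this is \eqref{eq:aligned} with $\omega=1$.

(b) Let $L\ge K$ be a Lipschitz constant of $\nabla\psi$, let $\omega=K/L$, and let $\mathcal S$ consist of the direction spaces of the faces of $\X$. The curve $x(s)=\Phi(y+sq)$, $s\in[0,1]$, is Lipschitz. For a face $E$ with direction space $S$, let $I_E$ be the Borel set of those $s$ for which $x(s)$ lies in the relative interior of $E$. These sets partition $[0,1]$.

For $s\in I_E$, optimality says that $y+sq-\nabla\psi(x(s))$ vanishes on $S$. Take $s<s'$ in $I_E$ and put $g=x(s')-x(s)\in S$. Then $(s'-s)|q|_S\le L\norm g$, while \eqref{eq:coco} gives $(s'-s)\inn qg\ge K\norm g^2$. Hence $g$ satisfies \eqref{eq:aligned}.

For fixed $S$ and $q$, the solutions of \eqref{eq:aligned} form a closed convex cone. Almost every $s\in I_E$ is a point of differentiability of the curve and is not isolated in $I_E$. At such $s$, the derivative $\dot x(s)$ lies in the cone. So does $\int_{I_E}\dot x(s)\,ds$, and these integrals add up to $x'-x$.
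\end{proof}

\section{Mirror Map and Fenchel Coupling}\label{app:fenchel}
Let $\psi^*(y)=\max_{x\in\X}\{\inn yx-\psi(x)\}$. The Fenchel coupling is $F(x,y)=\psi(x)+\psi^*(y)-\inn yx$. By definition, $F(\Phi(y),y)=0$ and $F(x,0)\le\Delta\psi$. We use the following standard facts; see \cite[Proposition 4.3]{MZ}.

\begin{proposition}
Let $\psi$ be continuous and $K$-strongly convex on a compact convex set $\X$. For all $x\in\X$ and all $y,y'$,
\begin{align}
F(x,y)&\ge\tfrac K2\norm{\Phi(y)-x}^2,\label{eq:lowerF}\\
\psi^*(y')&\le\psi^*(y)+\inn{y'-y}{\Phi(y)}+\tfrac1{2K}\norm{y'-y}_*^2 .\label{eq:smooth}
\end{align}
\end{proposition}

Applying \eqref{eq:lowerF} twice gives
\begin{equation}\label{eq:coco}
\inn{y'-y}{\Phi(y')-\Phi(y)}=F(\Phi(y'),y)+F(\Phi(y),y')\ge K\norm{\Phi(y')-\Phi(y)}^2 .
\end{equation}
In particular, $\Phi$ is $1/K$-Lipschitz. The same statements hold for each $\Phi_i$.

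\end{document}
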